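# Eigenvalue filtering survives loss spikes up to a logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training with large step sizes often produces long plateaus interrupted by brief spikes. Bolte, Le and Pauwels showed that the limit of a *convergent* optimizer generically obeys a stability bound, such as $0\le\lambda\le2/\alpha$ on the Hessian eigenvalues for gradient descent. We ask how many spikes this conclusion tolerates. For definable recursions, all but finitely many step sizes and almost every bounded run, we prove that the bound holds if only $o(\log K)$ of the first $K$ iterates stray from the limit, provided the Jacobian there is invertible. This threshold is exact. With $O(\log K)$ spikes, gradient descent can settle on a strict saddle, or on an arbitrarily sharp global minimizer, for open sets of step sizes and initializations. When these are drawn at random, it even converges there in mean square. Without invertibility, the exact threshold for general recursions is the iterated logarithm $\log^*K$. We also exhibit the phenomenon on an explicit quartic least squares problem in three variables.

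## 1 Introduction

Stability is a standard explanation of which solutions an optimizer selects. It accounts for the avoidance of strict saddles (Lee et al., 2016; Panageas and Piliouras, 2017) and for the ceiling that the step size puts on sharpness (Cohen et al., 2021; Ahn et al., 2022). Bolte, Le and Pauwels (2025) unify these facts for recursions

$$x_{k+1}=G_\alpha(x_k)=Dx_k-\alpha g(x_k),\qquad k=0,1,2,\dots,\tag{1}$$

where $D\in\mathbb R^{m\times m}$ is invertible and $g:\mathbb R^m\to\mathbb R^m$ is $C^1$ and definable in an o-minimal structure on the real field. They prove that, for almost all $\alpha>0$ and $x_0$, convergence to $\bar x$ forces the spectral radius bound $\rho(\operatorname{Jac}G_\alpha(\bar x))\le1$. They call this *eigenvalue filtering*.

In their theorem, convergence stands for a successful run. A run that stays near a solution except for increasingly rare spikes would also be judged successful. Does the filter apply to it? To make the question precise, set

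$$N_\varepsilon(K)=\#\{k<K:\ \|x_k-\bar x\|>\varepsilon\}.$$

Convergence means $N_\varepsilon(K)=O(1)$ for every $\varepsilon>0$. We say that a run *converges to $\bar x$ up to $o(\log K)$ spikes* if it is bounded and $N_\varepsilon(K)=o(\log K)$ for every $\varepsilon>0$, and similarly for other rates.

**Theorem 1.1 (Sublogarithmic spiking implies filtering).** *Let $D$ and $g$ be as above. For all but finitely many $\alpha>0$ and almost every $x_0$, the following holds. If the run converges to $\bar x$ up to $o(\log K)$ spikes and $\operatorname{Jac}G_\alpha(\bar x)$ is invertible, then $\rho(\operatorname{Jac}G_\alpha(\bar x))\le1$.*

One might expect any vanishing proportion of spikes to be harmless. In fact, both sides of the bound $0\le\lambda\le2/\alpha$ fail as soon as $o$ becomes $O$.

**Theorem 1.2 (Logarithmic spiking lets any eigenvalue through).** *Let $\alpha_0>0$ and $\lambda\notin[0,2/\alpha_0]$. There is a $C^2$ semi-algebraic loss on $\mathbb R^4$, whose Hessian at $0$ has the eigenvalue $\lambda$, with the following property. For every $\alpha$ near $\alpha_0$ and every $x_0$ in a nonempty open set, gradient descent converges to $0$ up to $O(\log K)$ spikes, and $\operatorname{Jac}G_\alpha(0)$ is invertible.*

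In this example $\mathbb E\|x_k\|^2\to0$ when $(x_0,\alpha)$ is drawn from a density on these sets. Thus convergence in probability does not imply eigenvalue filtering.

The mechanism is already visible on the loss

$$f(u,v,z)=\tfrac12u^2(10+z)^2+\tfrac12v^2(10-z)^2+\tfrac14(z^2-1)^2.\tag{2}$$

Its only local minimizers are $(0,0,\pm1)$, both with sharpness $121$. For $\alpha$ near $1/50$, the threshold $2/\alpha$ is near $100$, so the filter rejects both. However, each minimizer catapults the iterates to the other, and each stay is about $1.36$ times longer than the previous one. We prove that the expected loss tends to zero for random $(x_0,\alpha)$ in an open set (Proposition 4.1).

### 1.1 Related work

Table 1 compares the closest results.

| Reference | Number of spikes | Step sizes | Unstable limit |
|---|---|---|---|
| Bolte et al. (2025) | $O(1)$ | all but finitely many | excluded |
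| Muşat and Boumal (2025) | $O(1)$ | almost all | excluded |
| Hofbauer and Keller (1990) | $o(K)$ | a null set | occurs |
| Theorem 2.1(ii), invertible Jacobian | $o(\log K)$ | all but finitely many | excluded |
| Theorem 4.2, gradient descent | $O(\log K)$ | an interval | occurs |
| Theorem 2.1(i), any Jacobian | $o(\log^*K)$ | all but finitely many | excluded |
| Proposition 2.3, recursion (1) | $O(\log^*K)$ | all | occurs |

*Table 1. "Excluded" refers to almost every initialization, and "occurs" to a set of positive measure.*

The avoidance theorems cited above, and the non-autonomous version of Muşat and Boumal (2026), concern runs that eventually remain near a fixed point. Muşat and Boumal (2025, Remark 4) point out that runs which only accumulate there are not covered. Du et al. (2017) obtain long escape times along a finite chain of saddles. Ziyin et al. (2022) show that minibatch noise can make a local maximum attracting. Our recursions have no noise.

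In ergodic theory, a point approached up to $o(K)$ spikes from a set of positive measure is said to carry a Dirac physical measure. Hofbauer and Keller (1990) found such measures at repelling fixed points of the logistic family, which is gradient descent on a cubic up to rescaling. Their parameters form a null set by Lyubich (2002), so they leave open the case of generic step sizes. For diffeomorphisms, the classical example is the figure-eight attractor; see Guarino et al. (2019) for further examples and a discussion of their nongenericity. Our task in Theorem 1.2 is to realize a figure eight by gradient descent on a single loss, for a whole interval of step sizes.

Several ingredients are borrowed. Geometric growth of sojourn times near attracting cycles is classical (Gaunersdorfer, 1992; Takens, 1994). The loss (2) combines the catapult of Lewkowycz et al. (2020) with the principle that invariant planes make heteroclinic cycles robust (Guckenheimer and Holmes, 1988; Armbruster et al., 1988). Our volume bounds are in the spirit of Yomdin and Comte (2004), and the exactness condition in Lemma D.1 resembles that of Tao (2017).

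## 2 Spike analysis of iterative methods

A fixed point $\bar x$ of $G_\alpha$ is *unstable* if $\rho(\operatorname{Jac}G_\alpha(\bar x))>1$, and *regular* if $\operatorname{Jac}G_\alpha(\bar x)$ is invertible. We write $\log^*K$ for the number of logarithms needed to bring $K$ down to at most $1$. We write $a\asymp b$ when $a/b$ stays between two positive constants.

**Theorem 2.1 (Sharpened version of Theorem 1.1).** *Let $D$ be invertible and let $g$ be $C^1$ and definable. There is $\Lambda\subset(0,\infty)$ with finite complement and, for each $\alpha\in\Lambda$, a null set $\mathcal N_\alpha\subset\mathbb R^m$ with the following property. Every finite set $P$ of unstable fixed points has a neighborhood $U$ such that, for every bounded run of (1) with $x_0\notin\mathcal N_\alpha$, the count $N_U(K)=\#\{k<K:x_k\notin U\}$ satisfies:*

*(i) $N_U(K)\ge\log^*K-O(1)$;*

*(ii) $\liminf_{K\to\infty}N_U(K)/\log K>0$, if all points of $P$ are regular.*

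The null set does not depend on $P$, and fixed points need not be isolated. A limit up to $o(K)$ spikes is a fixed point, since pairs of consecutive iterates come arbitrarily close to it. Hence (ii) implies Theorem 1.1. Part (i) contains Theorem 1.1 of Bolte et al. (2025), under the same assumptions.

### 2.1 A volume estimate beyond null sets

The known avoidance proofs use the fact that preimages of small sets under $G_\alpha$ are null (Bolte et al., 2025, Lemma 2.5; Muşat and Boumal, 2025). Counting spikes requires a quantitative version. Let $Q_R=[-R,R]^m$.

**Lemma 2.2.** *Let $\theta=1/(2m^2+1)$. There is $\Lambda\subset(0,\infty)$ with finite complement such that, for all $\alpha\in\Lambda$ and $R>0$, there is a constant $C$ with*

$$\operatorname{vol}\big(Q_R\cap G_\alpha^{-1}(A)\big)\le C\operatorname{vol}(A)^\theta\qquad\text{for every Borel set }A.$$

The exponent depends only on the dimension, although definable functions can be infinitely flat. This is due to the generic step size. For $D=1$ and $g(t)=t-e^{-1/t^2}$, preimages of null sets under $G_1$ are null, but no exponent works at $\alpha=1$.

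We use three standard facts (van den Dries and Miller, 1996):

- A first-order formula in definable data defines a definable set.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- *Uniform finiteness:* the members of a definable family have a bounded number of connected components.

### 2.2 Regularity and its role

The regularity assumption in (ii) cannot be removed, and the order of growth in (i) is optimal.

**Proposition 2.3 (Iterated logarithm at singular points).** *There is a $C^1$ semi-algebraic map $g:\mathbb R^3\to\mathbb R^3$ such that, for $D=2\,\mathrm{Id}$ and every $\alpha>0$, all runs from some nonempty open set converge to an unstable fixed point up to $O(\log^*K)$ spikes.*

The proof is in Appendix E.

### 2.3 Sketch of proof of Theorem 2.1 and remarks

The full proof is in Appendix A. The points that stay near an unstable fixed point for $T$ steps have volume $O(e^{-cT})$. We pull this set back to time zero and apply the Borel–Cantelli lemma.

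By Lemma 2.2, each backward step raises the volume to the power $\theta$. A plateau starting at time $k$ therefore has length at most exponential in $k$, which gives (i).

Near a regular fixed point, a backward step costs only a constant factor, so the exponent is paid only at spikes. We sum over all possible histories, weighting the length of the $j$-th plateau by $\theta^j$. This shows that the time of the $j$-th spike is at most exponential in $j$, which gives (ii). No invariant manifold theorem is needed.

## 3 Applications to optimization algorithms

Proofs are in Appendix B.

### 3.1 Gradient descent

Consider $x_{k+1}=x_k-\alpha\nabla f(x_k)$.

**Proposition 3.1 (Gradient descent filtering with spikes).** *Let $f$ be $C^2$ and definable. For all but finitely many $\alpha>0$ and almost every $x_0$, the following hold.*

*(a) Suppose that the run converges to $\bar x$ up to $o(\log K)$ spikes. If $\bar x$ is an isolated critical point, or if $1/\alpha$ is not an eigenvalue of $\nabla^2f(\bar x)$, then all eigenvalues of $\nabla^2f(\bar x)$ lie in $[0,2/\alpha]$.*

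*(b) Suppose that all critical points of $f$ are nondegenerate and that the run is bounded. Then either it converges linearly to a local minimizer with sharpness less than $2/\alpha$, or*

$$\liminf_{K\to\infty}\frac1{\log K}\sum_{k<K}\|\nabla f(x_k)\|^2>0.$$

*A gap in averaged rates:* nonconvex guarantees are often stated for $\frac1K\sum_{k<K}\|\nabla f(x_k)\|^2$. In the setting of (b), a rate $o(\log K/K)$ for this average already forces linear convergence of the iterates. Proposition 4.1 shows that the rate $O(\log K/K)$ does not.

### 3.2 Heavy ball and unnormalized sharpness-aware minimization

For $0<\beta<1$ and $\varrho\ge0$, consider

$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\nabla f\big(x_k+\varrho\nabla f(x_k)\big).$$

This is the heavy ball method if $\varrho=0$, and USAM with momentum otherwise.

**Proposition 3.2 (Momentum filtering with spikes).** *Let $f$ be $C^2$ and definable. For all but finitely many $\alpha>0$ and almost every $(x_0,x_{-1})$, if the run converges to a critical point $\bar x$ up to $o(\log K)$ spikes, then every eigenvalue $\lambda$ of $\nabla^2f(\bar x)$ satisfies*

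$$0\le\lambda(1+\varrho\lambda)\le\frac{2(1+\beta)}\alpha.$$

*Momentum makes every fixed point regular:* no condition on $\bar x$ is needed here. The bound is the one obtained by Bolte et al. (2025) for convergent runs.

## 4 Gradient descent at the logarithmic threshold

### 4.1 A quartic least squares problem

**Proposition 4.1 (Vanishing expected loss with no stable minimizer).** *Let $f$ be given by (2). There are an open interval $I\ni1/50$ and a nonempty open set $V\subset\mathbb R^3$ such that, for all $(x_0,\alpha)\in V\times I$, every critical point of $f$ is unstable, the gradient descent run is bounded, and*

$$\sum_{k<K}f(x_k)\asymp\sum_{k<K}\|\nabla f(x_k)\|^2\asymp\log K.$$

*If $(x_0,\alpha)$ has a density on $V\times I$, then $\mathbb Ef(x_k)\to0=\min f$.*

The proof is in Appendix C. The two catapults take place in the planes $\{v=0\}$ and $\{u=0\}$. These planes are invariant for every step size, which is why the cycle persists when $\alpha$ varies.

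### 4.2 A single unstable limit

**Theorem 4.2 (Sharpened version of Theorem 1.2).** *Let $\ell\ge2$ be an integer, $\alpha_0>0$ and $\lambda\notin[0,2/\alpha_0]$. There are a coercive $C^\ell$ semi-algebraic function $f:\mathbb R^4\to\mathbb R$ with Lipschitz gradient, an open interval $I\ni\alpha_0$ and a nonempty open set $V$ with the following properties.*

*(a) The origin is a nondegenerate critical point, and $\lambda$ is an eigenvalue of $\nabla^2f(0)$. The origin is regular and unstable for every $\alpha\in I$. If $\lambda>0$, it is the unique global minimizer.*

*(b) For all $(x_0,\alpha)\in V\times I$, the gradient descent run is bounded and $\sum_{k<K}\|x_k\|\asymp\log K$.*

*(c) If $(x_0,\alpha)$ has a density on $V\times I$, then $\mathbb E\|x_k\|^2\to0$.*

The proof, in Appendix D, has to overcome two obstacles.

*Closing the loop:* a gradient field does no work along a closed curve, while slow descent along the curve does positive work. We cancel this work with oscillations of the curve at the scale of one step.

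*Keeping it closed:* changing $\alpha$ normally breaks the loop. It can be repaired by a correction depending on $\alpha$, but the loss must not depend on $\alpha$. We therefore let the run measure its own step size. A coordinate equal to $0$, with partial derivative $-1$, equals $\alpha$ one step later. Two such coordinates supply the correction.

## 5 Conclusion

Eigenvalue filtering needs less than convergence, but much more than convergence at most times. The critical number of spikes is $\log K$ at regular fixed points, and $\log^*K$ for general fixed points of (1).

Two narrower questions remain. For plain gradient descent at a nonisolated critical point with the eigenvalue $1/\alpha$, we prove only the $\log^*K$ bound and do not know the optimal rate. We also do not know whether a polynomial can have a single unstable limit as in Theorem 4.2, since the runs for (2) alternate between two points.

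## A Proof of Theorem 2.1

We first prove the global volume estimate, then a local one, and then combine them.

**Proof of Lemma 2.2.** Set

$$Z_{\alpha,R,\delta}=\{x\in Q_R:|\det\operatorname{Jac}G_\alpha(x)|\le\delta\}.$$

*Almost every step size.* If $\zeta_1,\dots,\zeta_m$ are the eigenvalues of $D^{-1}\operatorname{Jac}g(x)$, then

$$\det\operatorname{Jac}G_\alpha(x)=\alpha^m\det D\prod_{i=1}^m(\alpha^{-1}-\zeta_i).$$

Fix $[a,b]\subset(0,\infty)$. If $\alpha\in[a,b]$ and $x\in Z_{\alpha,R,\delta}$, then $\alpha^{-1}$ lies within $a^{-1}(\delta/|\det D|)^{1/m}$ of some $\zeta_i$. These $\alpha$ form a set of measure $O(\delta^{1/m})$, uniformly in $x$. By Fubini's theorem,

$$\int_a^b\sum_{j\ge0}2^{j/(2m)}\operatorname{vol}(Z_{\alpha,R,2^{-j}})\,d\alpha<\infty.$$

By monotonicity in $R$ and $\delta$, almost every $\alpha$ satisfies $\operatorname{vol}(Z_{\alpha,R,\delta})=o(\delta^{1/(2m)})$ as $\delta\to0$, for all $R$.

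*All but finitely many step sizes.* Let $q=1/(2m^2)$. Let $\Lambda$ be the set of $\alpha$ such that, for every $R$ and all sufficiently small $\delta$, the set $Z_{\alpha,R,\delta}$ contains no translate of $[0,\delta^q]^m$. Such a cube has volume $\delta^{1/(2m)}$, so $\Lambda$ has full measure. Since $q$ is rational, $\Lambda$ is definable. Its complement is therefore finite.

*From cubes to volume.* Fix $\alpha\in\Lambda$ and $R$, and write $Z=Z_{\alpha,R,\delta}$. With $e_1,\dots,e_m$ the standard basis, put

$$E_0=Z,\qquad E_i=\{x:x+[0,\delta^q]e_i\subset E_{i-1}\}.$$

Then $E_m=\emptyset$ for small $\delta$. By uniform finiteness, a line parallel to $e_i$ meets $E_{i-1}$ in at most $M$ intervals or points, with $M$ independent of the line and of $\delta$. Passing to $E_i$ removes length at most $\delta^q$ from each. Hence

$$\operatorname{vol}(E_{i-1}\setminus E_i)\le M(2R)^{m-1}\delta^q.$$

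Thus $\operatorname{vol}(Z)\le C\delta^q$ for small $\delta$, and for all $\delta>0$ after enlarging $C$.

*Preimages.* A point of $Q_R\setminus Z$ is isolated in its fiber under $G_\alpha$. By uniform finiteness, the number of such points in a fiber is bounded by a constant $M'$. The area formula gives

$$\operatorname{vol}(Q_R\cap G_\alpha^{-1}(A))\le C\delta^q+M'\operatorname{vol}(A)/\delta.$$

Optimizing over $\delta$ yields the exponent $q/(1+q)=\theta$. ∎

From now on fix $\alpha\in\Lambda$ and write $G=G_\alpha$. The next lemma is the usual cone argument.

**Lemma A.1.** *Every finite set $P$ of unstable fixed points has a neighborhood $U$, which is a finite union of balls with rational centers and radii, such that for some $b,c>0$ the sets $A_T=\{x:G^i(x)\in U\text{ for }0\le i<T\}$ satisfy*

$$\operatorname{vol}(A_T)\le e^{b-cT}\qquad(T\ge1).\tag{3}$$

*If the points of $P$ are regular, we may also require*

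$$\operatorname{vol}(U\cap G^{-1}(A))\le e^b\operatorname{vol}(A)\qquad\text{for all Borel sets }A.\tag{4}$$

**Proof.** Let $\bar x\in P$ and $J=\operatorname{Jac}G(\bar x)$. Split $\mathbb R^m=E_{cs}\oplus E_u$ according to the eigenvalues of modulus at most $1$ and greater than $1$. Choose norms and numbers $1<a<a'$ such that $\|Jy\|\le a\|y\|$ on $E_{cs}$ and $\|Jy\|\ge a'\|y\|$ on $E_u$. Use the maximum norm on the sum. On a small neighborhood $B$ of $\bar x$, the map $G-J$ is $(a'-a)/2$-Lipschitz.

If $x,y\in B$ and $\|(x-y)_u\|\ge\|(x-y)_{cs}\|$, then

$$\|(G(x)-G(y))_u\|\ge\tfrac{a+a'}2\|x-y\|\ge\|(G(x)-G(y))_{cs}\|.$$

By induction, the points of a translate of $E_u$ that remain in $B$ for $T$ steps form a set of diameter $O((\frac{a+a'}2)^{-T})$. Since $E_u\ne\{0\}$, Fubini's theorem gives (3) for $B$. If $\bar x$ is regular, the inverse function theorem gives (4) for small $B$.

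Both properties pass to subsets. Choose rational balls around the points of $P$, so small that the image of each misses all the others. A run that stays in their union stays in one ball, so the union has the required properties. ∎

**Proof of Theorem 2.1.** Lemma A.1 produces only countably many sets $U$. It therefore suffices to fix one of them and an integer $R$, and to treat almost every point of

$$\Omega=\{x_0:x_k\in Q_R\text{ for all }k\}.$$

Enlarge $b$ so that Lemma 2.2 holds with $C=e^b$. Let $t_1<t_2<\cdots$ be the times $k$ with $x_k\notin U$. Set $t_0=-1$ and $T_j=t_{j+1}-t_j$. Then $T_j>T$ means that $x_{t_j+1}\in A_T$.

*(i)* Applying Lemma 2.2 $k$ times to (3) gives

$$\operatorname{vol}\{x_0\in\Omega:x_k\in A_T\}\le\exp\Big(\frac b{1-\theta}-c\theta^kT\Big).$$

For $T=k\theta^{-k}$ this is summable in $k$. By the Borel–Cantelli lemma, for almost every $x_0\in\Omega$ all the $t_j$ are finite, and $t_{j+1}\le e^{Bt_j}$ for large $j$, with a constant $B\ge1$. The numbers $s_j=2Bt_j$ then satisfy

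$$s_{j+1}\le2Be^{s_j/2}\le e^{s_j}$$

for large $j$. Hence $\log^*t_j\le j+O(1)$. Since $t_{N_U(K)+1}\ge K$, this proves (i).

*(ii)* Fix $j\ge1$ and positive integers $n_0,\dots,n_{j-1}$, and let $S=\sum_{i<j}\theta^in_i$. The conditions $T_i=n_i$ for $i<j$ determine $t_1,\dots,t_j$. Pull $A_T$ back from time $t_j+1$ to time $0$, using Lemma 2.2 at the times $t_1,\dots,t_j$ and (4) at all other times. The factor $e^b$ incurred at a time $k\in(t_i,t_{i+1}]$ is subsequently raised to the power $\theta^i$. Therefore

$$\operatorname{vol}\{x_0\in\Omega:T_i=n_i\ (i<j),\ T_j>T\}\le\exp\big(bS+\theta^j(b-cT)\big).$$

Take $T=\lceil\theta^{-j}((b+1)S+j^3)/c\rceil$. The right side is then at most $e^{b-S-j^3}$. Its sum over all histories $(n_0,\dots,n_{j-1})$ is at most

$$e^{b-j^3}\prod_{i<j}\frac1{e^{\theta^i}-1}\le e^{b-j^3}\theta^{-j^2},$$

which is summable in $j$.

Put $S_j=\sum_{i<j}\theta^iT_i$. By the Borel–Cantelli lemma, for almost every $x_0\in\Omega$ and all large $j$,

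$$S_{j+1}-S_j=\theta^jT_j\le\frac{(b+1)S_j+j^3}c+1.$$

Thus $S_j=O(B_1^j)$ with $B_1=1+(b+1)/c$. Consequently $t_j\le\theta^{-j}S_j=O((B_1/\theta)^j)$, and

$$\liminf_{K\to\infty}\frac{N_U(K)}{\log K}\ge\frac1{\log(B_1/\theta)}>0.\qquad∎$$

## B Details on the applications

**Proof of Proposition 3.1.** The Jacobian $\mathrm{Id}-\alpha\nabla^2f(\bar x)$ has eigenvalues $1-\alpha\lambda$. A definable function has finitely many isolated critical points. Discard the finitely many $\alpha$ for which $1/\alpha$ or $2/\alpha$ is a Hessian eigenvalue at one of them. Part (a) now follows from Theorem 1.1.

In (b), all critical points are isolated. Each is either regular and unstable, or has its spectrum in $(0,2/\alpha)$. If the run accumulates at a point of the second kind, it converges there linearly by local contraction.

Otherwise, apply Theorem 2.1(ii) to the set of all unstable critical points. Since the run is bounded, $\|\nabla f(x_k)\|$ is bounded below by a positive constant for all large $k$ with $x_k\notin U$. The claim follows. ∎

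**Proof of Proposition 3.2.** On pairs $(x_k,x_{k-1})\in\mathbb R^{2n}$, the method has the form (1). Its Jacobian at $(\bar x,\bar x)$ is

$$\begin{pmatrix}(1+\beta)\mathrm{Id}-\alpha H(\mathrm{Id}+\varrho H)&-\beta\,\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix},\qquad H=\nabla^2f(\bar x),$$

with determinant $\beta^n\ne0$. By Theorem 1.1, the roots of

$$X^2-\big(1+\beta-\alpha\lambda(1+\varrho\lambda)\big)X+\beta$$

lie in the closed unit disc. This polynomial is therefore nonnegative at $X=\pm1$, which gives the two inequalities. ∎

## C Proof of Proposition 4.1

The following lemma is used for both examples of Section 4.

**Lemma C.1.** *Let $P$ be a finite set, $V$ an open set, $I$ an open interval, and $\kappa:I\to(1,\infty)$ a nonconstant analytic function. Suppose that each run with $(x_0,\alpha)\in V\times I$ has times $0=\tau_0<\tau_1<\cdots$, measurable in $(x_0,\alpha)$, whose gaps $T_j=\tau_{j+1}-\tau_j$ tend to infinity. Suppose also that, for fixed $c,C>0$ and $q\in(0,1)$,*

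$$|T_{j+1}-\kappa(\alpha)T_j|\le C,\qquad\operatorname{dist}(x_{\tau_j},P)\ge c,$$

$$\operatorname{dist}(x_k,P)\le Cq^{\min(k-\tau_j,\ \tau_{j+1}-k)}\qquad(\tau_j\le k\le\tau_{j+1}).$$

*Then each run satisfies $\sum_{k<K}\operatorname{dist}(x_k,P)\asymp\log K$. If $(x_0,\alpha)$ has a density on $V\times I$, then $\mathbb E\operatorname{dist}(x_k,P)^2\to0$.*

**Proof.** The sequence $\kappa^{-j}T_j$ converges to some $\Theta_0$, and $T_j=\Theta_0\kappa^j+O(1)$. Since $T_j\to\infty$, we have $\Theta_0>0$. Hence $\tau_j\sim\Theta\kappa^j$ with $\Theta=\Theta_0/(\kappa-1)$. Each interval $[\tau_j,\tau_{j+1})$ contributes between $c$ and $2C/(1-q)$ to the sum. This proves the first claim.

For the second, set

$$X=\frac1{\log\kappa(\alpha)},\qquad Y_k=X\log k-X\log\Theta.$$

The random variable $X$ has a density, because $\kappa$ is analytic and nonconstant. For an integer $n\ne0$, the complex measure

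$$A\mapsto\mathbb E\big[e^{-2\pi inX\log\Theta}\,\mathbf 1_{X\in A}\big]$$

is therefore absolutely continuous. The Riemann–Lebesgue lemma gives $\mathbb Ee^{2\pi inY_k}\to0$. Thus $Y_k$ modulo $1$ converges in law to the uniform distribution.

Fix $\varepsilon,\eta>0$. If $\operatorname{dist}(x_k,P)>\varepsilon$, then $k$ is within a bounded distance of some $\tau_j$. For each run and all large $k$, this implies $\operatorname{dist}(Y_k,\mathbb Z)\le\eta$. Consequently

$$\limsup_{k\to\infty}\mathbb P\big(\operatorname{dist}(x_k,P)>\varepsilon\big)\le2\eta.$$

Let $\eta\to0$ and use $\operatorname{dist}(x_k,P)\le C$. ∎

**Proof of Proposition 4.1.** The critical points are the origin, with Hessian eigenvalues $100,100,-1$, and the points of $P=\{(0,0,\pm1)\}$, with eigenvalues $121,81,2$. All are unstable for $\alpha$ near $1/50$.

With $r_\alpha(z)=\alpha(10+z)^2-1$, gradient descent reads

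$$u^+=-r_\alpha(z)u,\qquad v^+=-r_\alpha(-z)v,$$

$$z^+=z+\alpha z(1-z^2)-\alpha(10+z)u^2+\alpha(10-z)v^2.$$

It commutes with the symmetry $(u,v,z)\mapsto(v,u,-z)$.

*Step 1: the catapult.* Take $\alpha=1/50$ and $v=0$, and put $Y=u^2/5$. Then

$$Y^+=r(z)^2Y,\qquad z^+=\zeta(z)-(1+z/10)Y,$$

where $r(z)=1+0.4z+0.02z^2$ and $\zeta(z)=z+z(1-z^2)/50$. On $[-2.8,1.01]$ both functions increase, and $r>0.03$. We claim that

$$\Delta=\{0\le Y\le1.01,\quad Y-2.8\le z\le1.01-Y\}$$

is forward invariant.

Suppose first that $z\ge0$. Then

$$r^2\le e^{0.85z},\qquad r^2-1-z/10\le0.93,\qquad\zeta(z)-z\le0.04(1.01-z).$$

It follows that

$$Y^+\le(1.01-z)e^{0.85z}\le1.01,\qquad z^++Y^+\le z+0.97(1.01-z)\le1.01.$$

Moreover $z^+-Y^+\ge-1.101\cdot1.01-1.01>-2.8$.

Suppose next that $z\le0$. Then $Y^+\le Y$ and $z^+\le0$, so only the lower constraint needs checking. We have $z^+-Y^+=\zeta(z)-s(z)Y$, where $s=1+z/10+r^2$ is positive, increasing and convex, with $s(-1.8)<0.94$ and $s(0)=2$.

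- For $z\le-1.8$, we get $z^+-Y^+\ge z-Y\ge-2.8$.
- For $-1.8\le z\le0$, we get $z^+-Y^+\ge z-0.01-1.01s(z)$. This concave function exceeds $-2.8$ at both endpoints.

This proves the claim.

Now take an orbit in $\Delta$ with $Y_0>0$. If $z_k\ge0$ for all $k$, then $Y_k$ increases to a limit $Y_\infty>0$. This forces $r(z_k)\to1$, hence $z_k\to0$. But then $z_{k+1}-z_k\to-Y_\infty$, a contradiction.

So $z_k\le-\eta$ at some time, with $0<\eta<1$. This inequality persists because $\zeta(-\eta)\le-\eta$. From then on $Y_k$ decays geometrically, and $|\zeta(z_k)+1|\le(1-\eta/50)|z_k+1|$. Hence $(Y_k,z_k)\to(0,-1)$.

*Step 2: nearby catapults.* Let $B_\pm=\{|u|,|v|,|z\mp1|<\varepsilon\}$. For a small $\varepsilon\le0.005$ and $\alpha$ near $1/50$, we have on $B_+$

$$1.4\le r_\alpha(z)\le2,\qquad0.6\le r_\alpha(-z)\le0.7,\qquad|z^+-1|\le0.97|z-1|+u^2+v^2.\tag{5}$$

A run can therefore leave $B_+$ only through $|u|\ge\varepsilon$. By symmetry, $B_-\cap\{v=0\}$ is forward invariant.

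The compact set

$$E=\{\varepsilon\le|u|\le2\varepsilon,\ v=0,\ |z-1|\le\varepsilon\}$$

lies in $\Delta\cap\{Y>0\}$. By Step 1 and compactness, $G_{1/50}^M(E)\subset B_-$ for some $M$. Along these $M$ steps, $r(\pm z)>0.03$. By continuity, there are a neighborhood $E'\subset\mathbb R^3$ of $E$, an open interval $I\ni1/50$ and $c_0\in(0,\varepsilon)$ such that, on $E'\times I$, the point $(u',v',z')=G_\alpha^M(u,v,z)$ satisfies

$$(u',v',z')\in B_-,\qquad|u'|>c_0,\qquad|v'|\asymp|v|.\tag{6}$$

*Step 3: the plateaus.* Set $V=\{x\in B_+:0<|u|<\delta,\ |v|>c_0\}$. Let $T$ be the exit time from $B_+$ of a run starting in $V$. By (5), for $k\le T$,

$$|u_k|\le C\,1.4^{k-T},\qquad|v_k|\le C\,0.7^k,\qquad|z_k-1|\le C\big(0.97^k+1.4^{k-T}\big).$$

In particular, $\sum_{k\le T}|z_k-1|$ is uniformly bounded. Multiplying the factors $r_\alpha(\pm z_k)$ therefore gives

$$|u_0|\nu_\alpha^T\asymp1,\qquad|v_T|\asymp\mu_\alpha^T,\qquad\text{where }\nu_\alpha=121\alpha-1,\quad\mu_\alpha=81\alpha-1.$$

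Let $\kappa(\alpha)=\log(1/\mu_\alpha)/\log\nu_\alpha$, which is analytic and strictly decreasing. Since $1.42\cdot0.62<1$, we may shrink $I$ so that $\inf_I\kappa>1$.

For small $\delta$, the time $T$ is large, so $x_T\in E'$. By (6),

$$|v_{T+M}|\asymp|u_0|^{\kappa(\alpha)}.$$

After reducing $\delta$ again, $|v_{T+M}|\le|u_0|/2$. Thus $x_{T+M}$ lies in the symmetric image of $V$, and the argument repeats forever.

The successive durations $T+M$ tend to infinity and satisfy the hypotheses of Lemma C.1. Finally, $f$ and $\|\nabla f\|^2$ are $O(\operatorname{dist}(\cdot,P)^2)$ on bounded sets. Both are bounded below by a positive constant at the start of each plateau, and the number of plateaus before time $K$ is $\asymp\log K$. The proposition follows. ∎

## D Proof of Theorem 4.2

In this appendix and the next, *smooth* means semi-algebraic with a sufficiently large finite number of continuous derivatives. The construction loses only a fixed number of derivatives. All cutoff functions are smooth in this sense and take values in $[0,1]$.

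By rescaling the loss, we may assume $\alpha_0=1$. Write $1-\lambda=\sigma\nu$ with $\sigma\in\{-1,1\}$ and $\nu>1$, and set $\mu=\nu^{-2}$.

### D.1 A loop for one step size

**Lemma D.1.** *There are a smooth immersion $\gamma:[0,L]\to[0,\infty)^2$, injective on $[0,L)$, a smooth diffeomorphism $\phi$ of $[0,L]$ with $\phi(t)>t$ on $(0,L)$, and an even smooth function $h:\mathbb R^2\to[0,\infty)$ such that:*

*(a) $\gamma(t)=(t,0)$ near $0$, $\gamma(t)=(0,L-t)$ near $L$, and $h(p)=\frac12(\nu p_1^2+\mu p_2^2)$ near the origin;*

*(b) $\nabla h(\gamma(t))=\gamma(\phi(t))$ and $\nabla^2h(\gamma(t))\succ0$ for all $t$;*

*(c) on some interval of length $20$, $\gamma$ is affine with unit speed, $\|\gamma\|\ge10$ and $\phi(t)=t+1$.*

**Proof.** Let $\gamma_0:[0,L_0]\to[0,1]^2$ be a smooth piecewise polynomial immersion that goes once counterclockwise around the unit square, starting at the origin. The other three corners are rounded within distance $1/10$, and the speed is $1$ on the straight parts. For large $N$, put $L=NL_0$ and $\bar\gamma(t)=N\gamma_0(t/N)$.

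Choose a piecewise polynomial $\phi$ as in the statement, with

$$\phi(t)=\nu t\ \text{ near }0,\qquad\phi(t)=t+1\ \text{ on }[1,L-2],\qquad L-\phi(t)=\mu(L-t)\ \text{ near }L.$$

For large $N$, we have $\langle\bar\gamma'(s),\bar\gamma'(t)\rangle>0$ whenever $|s-t|\le2$. Hence the work

$$W(\bar\gamma)=\int_0^L\langle\bar\gamma(\phi(t))-\bar\gamma(t),\bar\gamma'(t)\rangle\,dt$$

is positive and $O(N)$.

*Cancelling the work.* Let $a=\sqrt{W(\bar\gamma)/2}$ and $n=\lfloor N/10\rfloor$. Let $(\xi_j,\eta_j)_{0\le j\le4n}$ go clockwise around the boundary of $[0,a]^2$, from the origin back to the origin, in steps of length $a/n$. Fix a smooth piecewise polynomial $b$, supported in $(0,1)$, with $\int b'^2=1$. Define

$$y(t_*+j+s)=\xi_jb(s)+\eta_jb'(s)\qquad(0\le s\le1,\ 0\le j\le4n),$$

and $y=0$ elsewhere. Choose $t_*$ so that this parameter interval is centered on the right side of the square. Set $\gamma=\bar\gamma+(y,0)$.

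Since $\int bb'=\int b'b''=0$ and $\int bb''=-1$, the shoelace formula gives

$$W(\gamma)-W(\bar\gamma)=\int y(t+1)y'(t)\,dt=\sum_j(\xi_j\eta_{j+1}-\xi_{j+1}\eta_j)=-2a^2.$$

Thus $W(\gamma)=0$.

The functions $y$ and $y'$ are $O(N^{1/2})$, and they change by $O(N^{-1/2})$ under $t\mapsto t+1$. For large $N$, the curve is therefore simple and stays in the quadrant, and the integrand of $W(\gamma)$ is $O(1)$. Moreover,

$$\langle\gamma'(\phi(t)),\gamma'(t)\rangle>0\qquad\text{for all }t.\tag{7}$$

Indeed, on the modified part this product equals $1+y'(t)y'(t+1)$, which is at least $1-\frac14(y'(t+1)-y'(t))^2$. The top side of the square provides (c).

*The potential along the curve.* Let $H(t)=\int_0^t\langle\gamma\circ\phi,\gamma'\rangle$. It is piecewise polynomial, and $H(L)=W(\gamma)=0$. It equals $\nu t^2/2$ near $0$ and $\mu(L-t)^2/2$ near $L$.

Since $H=\frac12\|\gamma\|^2+O(N)$, it is positive where $\|\gamma\|\ge N/2$. It increases on $[0,N/2]$ and decreases on $[L-N/2,L]$. Hence $H>0$ on $(0,L)$.

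*Extension to the plane.* With $\mathbf n(t)$ a unit normal, set for small $|d|$

$$h(\gamma(t)+d\,\mathbf n(t))=H(t)+d\,\langle\gamma(\phi(t)),\mathbf n(t)\rangle+\tfrac12c(t)d^2,$$

where $c$ is smooth, equal to $\mu$ near $0$ and to $\nu$ near $L$. At both ends this is the quadratic form in (a). It therefore defines $h$ consistently near $\Gamma=\gamma([0,L])$, and $\nabla h\circ\gamma=\gamma\circ\phi$.

In the orthonormal frame $(\gamma'/\|\gamma'\|,\mathbf n)$, the Hessian along $\Gamma$ is

$$\begin{pmatrix}A&B\\B&c\end{pmatrix}.$$

The identity $\nabla^2h(\gamma)\gamma'=\phi'\cdot(\gamma'\circ\phi)$ determines $A$ and $B$ independently of $c$. By (7), $A>0$, and $B=0$ near both ends. We can thus choose $c>B^2/A$ everywhere, which gives (b).

Finally, $h\ge0$ near $\Gamma$, and $\Gamma\cap(-\Gamma)=\{0\}$. Extend $h$ evenly to a neighborhood of $\Gamma\cup(-\Gamma)$, and multiply it by an even cutoff equal to $1$ near this set. ∎

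### D.2 Repairing the loop for nearby step sizes

Gradient descent on $\frac12\|p\|^2-\sigma h(p)$ is the map $\sigma\Phi_\alpha$, where

$$\Phi_\alpha(p)=\alpha\nabla h(p)+\sigma(1-\alpha)p.$$

For a small $\varepsilon>0$, the map $\Phi_\alpha$ equals $\operatorname{diag}(\nu_\alpha,\mu_\alpha)$ on $[-4\nu\varepsilon,4\nu\varepsilon]^2$, with

$$\nu_\alpha=\alpha\nu+\sigma(1-\alpha),\qquad\mu_\alpha=\alpha\mu+\sigma(1-\alpha).$$

Let $E=\{(p_1,0):\varepsilon\le|p_1|\le2\nu\varepsilon\}$. The $\Phi_1$-orbits of $E$ follow $\pm\Gamma$ and return to the origin along the second axis. We now restore this return for $\alpha\ne1$. By symmetry, it suffices to discuss $\Gamma$.

Use Euclidean coordinates $(t,d)$ in which the segment of Lemma D.1(c) is $[-5,15]\times\{0\}$ and $\Phi_1(t,0)=(t+1,0)$. Fix a thin rectangle $\mathcal R=[-2,10]\times[-d_0,d_0]$ that meets $\pm\Gamma$ only in $\{d=0\}$. The functions $\psi_i$ and $a_i$ below are defined on $\mathcal R$. We extend them to even functions on the plane, supported in $\pm\mathcal R$, using a cutoff in $d$ equal to $1$ near $0$.

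Only a bounded number of iterations is involved in this subsection. So for $\alpha$ near $1$, orbits starting near $E$ stay close to $\pm\Gamma$ and cross $\pm\mathcal R$ once, with increments of $t$ in $(0.99,1.01)$.

*Two graphs.* For a large $n$, the map $\Phi_1^n$ sends a segment of $(0,\varepsilon)\times\{0\}$ onto $\{-4\le t\le14,\ d=0\}$. It sends the latter into the part of the second axis where $0<p_2<\varepsilon$. It is a local diffeomorphism along $\Gamma$. Since the axes are invariant near the origin, the implicit function theorem gives two smooth functions, both zero at $\alpha=1$:

- The $\Phi_\alpha$-orbits of $E$ cross $\mathcal R$ on a graph $d=u_1(t,\alpha)$, which is the image of the first segment under $\Phi_\alpha^n$.
- The points near $\{d=0\}$ that $\Phi_\alpha^n$ sends to the second axis form a graph $d=s(t,\alpha)$. Orbits on this graph stay on it while in $\mathcal R$.

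*Two corrections.* Set $t_1=2$ and $t_2=5.5$. Let $\chi_i(t)$ be a cutoff equal to $1$ for $|t-t_i|\le0.3$ and supported in $|t-t_i|\le0.35$.

Given $u_i$, and for $|t-t_i|\le1/2$, define $c_i(t,\alpha)$ as the unique small number such that

$$\Phi_\alpha\big(t,u_i(t,\alpha)\big)+\alpha c_i\nabla_p\big(d-u_i(t,\alpha)\big)\in\operatorname{graph}s(\cdot,\alpha).\tag{8}$$

At $\alpha=1$, the left side is $(t+1,c_i)$. Hence the implicit function theorem applies, and $c_i(t,1)=0$. Put

$$\psi_i(p,\alpha)=\chi_i(t)\,c_i(t,\alpha)\,\big(d-u_i(t,\alpha)\big).$$

This defines $\psi_1$. Define $u_2$ in the same way as $u_1$, but for the map $\Phi_\alpha+\alpha\nabla_p\psi_1(\cdot,\alpha)$. This in turn defines $\psi_2$. Finally, let

$$\widetilde\Phi_\alpha=\Phi_\alpha+\alpha\nabla_p(\psi_1+\psi_2)(\cdot,\alpha).$$

Since $\psi_i(\cdot,1)=0$, we have $\widetilde\Phi_1=\Phi_1$.

*Every orbit is repaired.* A $\widetilde\Phi_\alpha$-orbit from $E$ visits the support of $\chi_i$ at most once. At that visit it lies on the graph of $u_i$, where $\nabla_p\psi_i=\chi_ic_i\nabla_p(d-u_i)$. There are two cases.

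- The orbit visits $|t-2|\le0.3$. Then (8) puts it on the graph of $s$. If it later visits the support of $\chi_2$, uniqueness in (8) gives $c_2=0$, so it stays on that graph.
- The orbit skips this interval. Then it has a point with $2.3<t<2.71$. Three steps later, $5.27<t<5.74$. There $\chi_2=1$, and (8) puts it on the graph of $s$.

Hence there is $M$ such that, for all $\alpha$ near $1$,

$$\widetilde\Phi_\alpha^M(E)\subset\{p_1=0,\ 0<|p_2|<\varepsilon\}.\tag{9}$$

Extend $\psi_i$ to all $\alpha\in\mathbb R$ with a cutoff equal to $1$ near $\alpha=1$, supported so close to $1$ that $|\psi_i|\le1$.

### D.3 Letting the run measure its step size

Let $a_i(t)$ be a cutoff equal to $1$ for $|t-t_i+1|\le0.4$ and supported in $|t-t_i+1|\le0.45$. With $\omega=1-\mu/2$, define on $\mathbb R^2\times\mathbb R^2$

$$f(p,w)=\tfrac12\|p\|^2-\sigma h(p)+\tfrac\omega2\|w\|^2-\sum_{i=1}^2\big[a_i(p)w_i+\sigma\psi_i(p,w_i)\big].$$

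This function does not depend on $\alpha$. It is even in $p$, so gradient descent commutes with the isometry $(p,w)\mapsto(\sigma p,w)$. We may therefore study the composition $\Psi_\alpha$ of the two maps, whose iterates have the same norms. It is given by

$$p^+=\Phi_\alpha(p)+\alpha\sum_i\big[\sigma w_i\nabla a_i(p)+\nabla_p\psi_i(p,w_i)\big],$$

$$w_i^+=(1-\alpha\omega)w_i+\alpha a_i(p)+\alpha\sigma\,\partial_{w_i}\psi_i(p,w_i).$$

*The excursion.* Start with $p$ near $E$ and $w=0$. We claim that $p$ follows $\widetilde\Phi_\alpha$ for $M$ steps.

We argue by induction on the step. The orbit meets the support of $a_i$ at most once, and does so before it meets that of $\psi_i$. At that visit $w_i$ is still zero, so the term $w_i\nabla a_i$ always vanishes. If the orbit visits the support of $\psi_i$, then its previous point satisfied $|t-t_i+1|\le0.36$, where $a_i=1$. Hence $w_i=\alpha$ exactly at the only time when $\psi_i$ acts. This proves the claim.

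Write $(p_1',p_2',w')=\Psi_\alpha^M(p_1,p_2,w)$. By (9), $p_1'=0$ on $E\times\{w=0\}$. On this set $\partial p_1'/\partial p_2\ne0$ for $\alpha=1$, because $\Phi_1^M$ is a local diffeomorphism and $\partial p_1'/\partial p_1=0$. By compactness, the same holds for $\alpha$ near $1$. Consequently there are $c_0,C_0>0$ such that

$$|p_1'|\asymp|p_2|,\qquad c_0<|p_2'|<\varepsilon,\qquad\|w'\|<C_0,\tag{10}$$

uniformly for $\alpha$ near $1$, $(p_1,0)\in E$, and $p_2\ne0$ with $|p_2|$ and $\|w\|/|p_2|$ small.

*The plateaus.* Let $\kappa(\alpha)=\log(1/\mu_\alpha)/\log\nu_\alpha$. Then $\kappa(1)=2$. The function $\kappa$ is nonconstant because $\mu_\alpha\nu_\alpha^2$ is a nonconstant polynomial. Choose a small open interval $I\ni1$ on whose closure (10) holds, $\kappa>1$, and

$$0<1-\alpha\omega<\mu_\alpha<1<\nu_\alpha<2\nu.$$

Set

$$V=\{0<|p_1|<\delta,\ c_0<|p_2|<\varepsilon,\ \|w\|<C_0\}.$$

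A run from $V$ follows the linear map $\operatorname{diag}(\nu_\alpha,\mu_\alpha,1-\alpha\omega,1-\alpha\omega)$ until the first time $T$ with $|p_1|\ge\varepsilon$. At that time,

$$(p_1,0)\in E,\qquad|p_2|\asymp\mu_\alpha^T,\qquad\|w\|\le C_0(1-\alpha\omega)^T.$$

For small $\delta$, the time $T$ is large and (10) applies. After $T+M$ steps, $|p_1|$ is comparable to its initial value raised to the power $\kappa(\alpha)$. Reducing $\delta$, we ensure that it has at least halved, so the run is back in $V$.

The successive return times satisfy the hypotheses of Lemma C.1 with $P=\{0\}$. This proves (b) and (c).

*The landscape.* We have $\nabla^2f(0)=\operatorname{diag}(\lambda,1-\sigma\mu,\omega,\omega)$. The origin is nondegenerate, and it is regular and unstable for $\alpha\in I$.

If $\lambda>0$, then $\sigma=-1$. For $p\notin\pm\mathcal R$, we then have $f\ge\frac12\|p\|^2+\frac\omega2\|w\|^2$. For $p\in\pm\mathcal R$, we have $\|p\|\ge9$, $|\psi_i|\le1$ and $\frac\omega2w_i^2-a_iw_i\ge-1$, so $f>0$. Hence the origin is the unique global minimizer.

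All runs from $V\times I$ stay in one ball. Outside a larger ball, interpolate between $f$ and $\|x\|^2$ with a cutoff. This makes $f$ coercive with Lipschitz gradient, and preserves (a)–(c). ∎

## E Proof of Proposition 2.3

Take $h$ from Lemma D.1 with $\nu=2$ and $\mu=1/4$. For a small $\varepsilon_0>0$, let

$$\Sigma=\{p_1=0,\ \varepsilon_0/4\le|p_2|\le\varepsilon_0\}.$$

Let $\chi$ be a cutoff equal to $1$ near $\Sigma$ and supported in a small neighborhood of $\Sigma$. Set

$$\Phi(p)=\nabla h\big((1-\chi(p))p_1,\ p_2\big).$$

This map agrees with $\nabla h$ on $\pm\Gamma$ and near the origin.

Define $E$ as in Appendix D.2, with $\varepsilon$ much smaller than $\varepsilon_0$. Every orbit from $E$ visits $\Sigma$, and nearby orbits are then projected onto the second axis. Hence, for some $M$, the map $\Phi^M$ sends a compact neighborhood $E'$ of $E$ into $\{0\}\times(-\varepsilon,\varepsilon)$.

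On $\mathbb R^2\times\mathbb R$, take $D=2\,\mathrm{Id}$ and

$$g(p,z)=\big(z(2p-\Phi(p)),\ z^2\big).$$

The last coordinate performs Newton's iteration for $1/\alpha$. With $e_k=1-\alpha z_k$, recursion (1) becomes

$$e_{k+1}=e_k^2,\qquad p^+=\Phi(p)+e_k\big(2p-\Phi(p)\big).$$

The fixed point $\bar x=(0,0,1/\alpha)$ has Jacobian $\operatorname{diag}(2,1/4,0)$, so it is unstable.

Start with $|p_2|<\varepsilon$, and with $|p_1|$ and $|e_0|$ sufficiently small. In the square $(-\varepsilon,\varepsilon)^2$, the coordinates of $p$ are multiplied by $2$ and $(1+7e_k)/4$. So the run either converges geometrically to $\bar x$, or leaves the square through $E'$.

If it leaves at time $k$, it is back in the square $M$ steps later, with $|p_1|\le C|e_0|^{2^k}$. The same alternative then applies again. For small $|e_0|$, the next exit comes at least $2^k$ steps later.

There are therefore $O(\log^*K)$ exits before time $K$. Each plateau and each excursion contributes a bounded amount to $\sum_k\|x_k-\bar x\|$. Hence the run is bounded and

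$$\sum_{k<K}\|x_k-\bar x\|=O(\log^*K).\qquad∎$$
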